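# The Minimax Cost of Differential Privacy for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational database serves many causal studies, and under differential privacy these studies share one budget. We determine how accurately they can be answered. Suppose that $Q$ average treatment effects (ATEs) are released from $n$ individuals under $\zeta$-Gaussian differential privacy. Each study has $d$ covariates, an $\alpha$-Hölder propensity score and $\beta$-Hölder outcome regressions. With $\theta=(\alpha+\beta)/d$ and $z=\zeta/\sqrt Q$, the minimax root mean squared error is, up to constant factors,

$$\rho(n,z)=\min\Big\{1,\ n^{-\frac12}+n^{-\frac{2\theta}{1+2\theta}}+(n^2z)^{-\frac{\theta}{1+\theta}}+\frac1{nz}\Big\}.$$

When $\theta>1/2$, this requires no smoothness of the unknown covariate density. Otherwise it holds under an explicit condition, which is met whenever the density and the nuisance functions are equally smooth. For $\theta>1/2$, a linear-time estimator attains the semiparametric efficiency bound in each of $o(n\zeta^2)$ studies and comes with private confidence intervals. Neither threshold can be improved.

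## 1 Introduction

Estimating a treatment effect from observational data requires adjustment for confounders, and hence for two unknown functions, the propensity score and the outcome regression. Without privacy constraints, minimax theory describes how their smoothness limits the accuracy of an estimate (Robins et al., 2008, 2009, 2017).

The data are often sensitive, and biobanks and registries are reused by thousands of studies. Differential privacy (Dwork et al., 2006) controls the cumulative disclosure, but leaves each study a small share of the budget. Existing estimators spend much of that share protecting the nuisance models, either by training them privately or by training them on small folds. Lebeda et al. (2025) argue that releasing one number should not require paying for the release of two functions. How much must be paid has remained unknown.

**Contributions.** We answer this question for Hölder models by proving that the minimax error is $\rho(n,z)$, with no logarithmic gap. Under Assumption 3 below, the result has three consequences.

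*(i)* All $Q$ effects can be estimated at rate $n^{-1/2}$ if and only if $\alpha+\beta\ge d/2$ and $Q\lesssim n\zeta^2$. The first condition is needed without privacy, and the second is needed for sample means.

*(ii)* Privacy leaves the non-private rate $\rho_0$ unchanged if and only if $Q\lesssim\zeta^2/\rho_0^2$.

*(iii)* For $\theta<1/2$, privacy and confounding interact through the rate $(n^2z)^{-\theta/(1+\theta)}$. Under still stronger privacy the rate becomes $1/(nz)$, which does not depend on smoothness.

We also obtain efficient inference for $\theta>1/2$, and the minimax exponent for every $\theta$ when the covariate density is merely bounded above and below. Our estimators divide the covariate space into small cubes, so that a record influences only its own cube. Privacy holds for every dataset, whether or not the model is correct.

## 2 Preliminaries

### 2.1 Causal Inference Framework

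A study observes $n$ independent copies of $Z=(X,A,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$. Let $f$ be the density of $X$ and $\pi(x)=\mathbb P(A=1\mid X=x)$. Let $\mu_1$ and $\mu_0$ be the regressions of $Y$ on $X$ among the treated and the controls.

**Assumption 1 (Identification).** $Y=Y(A)$, and the potential outcomes $(Y(0),Y(1))$ are independent of $A$ given $X$.

**Assumption 2 (Overlap and smoothness).** For a constant $B\ge4$, we have $1/B\le f\le B$ and $1/B\le\pi\le1-1/B$. The Hölder norms of $\pi$ (order $\alpha>0$), of $\mu_0,\mu_1$ (order $\beta>0$) and of $f$ (order $\gamma\ge0$) are at most $B$. When $\gamma=0$, only the bounds on $f$ are imposed.

Let $\mathcal P$ be the resulting class of laws. The ATE is $\tau=\mathbb E[Y(1)-Y(0)]=\int(\mu_1-\mu_0)f$. We write

$$a=\alpha/d,\qquad b=\beta/d,\qquad\theta=a+b,\qquad g=\min(\alpha,\gamma)/d.$$

Thus $gd$ is the smoothness of the covariate density within each treatment arm. The next assumption is used only where stated.

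**Assumption 3 (Design smoothness).**
$$g>(1-2\theta)\max\Big\{\frac{\max(a,b)}2,\ \frac{\theta}{3+2\theta}\Big\}.$$

It holds whenever $\theta>1/2$, and whenever $\gamma\ge\alpha\ge\beta/2$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha,\beta,\gamma,d,B$ and fixed tuning parameters, but never on $n$, $Q$ or $\zeta$. In the proofs we may therefore take $n$ large.

### 2.2 Non-Private ATE Estimation

The semiparametric efficiency bound is $V^\star=\operatorname{var}\Gamma(Z)$, where

$$\Gamma(Z)=\mu_1(X)-\mu_0(X)+\frac{A(Y-\mu_1(X))}{\pi(X)}-\frac{(1-A)(Y-\mu_0(X))}{1-\pi(X)}.$$

Robins et al. (2009) proved the lower bound $\rho_0=n^{-1/2}+n^{-2\theta/(1+2\theta)}$. Higher-order influence functions attain it when the design is smooth enough (Robins et al., 2008, 2017). For $\theta>1/2$, Liu et al. (2017) obtained efficiency without design smoothness.

### 2.3 Differential Privacy

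Two datasets are neighbors if they differ in one individual's record. The *sensitivity* of a statistic is its largest change between neighbors. A mechanism satisfies *$\zeta$-Gaussian differential privacy* ($\zeta$-GDP) if, at every level, no test between its outputs on two neighbors is more powerful than the best test between $\mathcal N(0,1)$ and $\mathcal N(\zeta,1)$.

**Lemma 1 (Dong et al., 2022).**

1. Adding $\mathcal N(0,\Delta^2/\zeta^2)$ to a statistic of sensitivity at most $\Delta$ is $\zeta$-GDP. The statistic may use data-independent randomness if the bound holds for each value of that randomness.
2. The composition of $\zeta_i$-GDP mechanisms is $(\sum_i\zeta_i^2)^{1/2}$-GDP.
3. On datasets differing in $m$ records, the outputs of a $\zeta$-GDP mechanism have Kullback–Leibler divergence at most $m^2\zeta^2/2$.

With $Q$ studies, an individual's record is $(Z^{(1)},\dots,Z^{(Q)})$. The studies may share variables.

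**Definition 1 (Private minimax risk).**
$$\mathcal R=\inf_{\hat\tau}\ \sup_P\Big(\frac1Q\sum_{q=1}^Q\mathbb E(\hat\tau_q-\tau_q)^2\Big)^{1/2}.$$
The infimum is over $\zeta$-GDP mechanisms. The supremum is over laws of a record whose $Q$ marginals belong to $\mathcal P$. Throughout, $z=\zeta/\sqrt Q$.

## 3 Related Work

Private ATE estimators for observational data mostly follow one of two approaches. The first privatizes a nuisance model, usually a parametric propensity score (Lee et al., 2019; Ohnishi and Awan, 2024).

The second splits the data and trains non-private models (Guha and Reiter, 2025; Lebeda et al., 2025). The noise in Lebeda et al. is inversely proportional to the number of folds. Root-$n$ accuracy for $Q$ releases then leaves $O(\zeta\sqrt{n/Q})$ records per model, and their variance theorem assumes that the ensemble still satisfies the usual rate conditions. Generic subsample-and-aggregate (Nissim et al., 2007) guarantees roughly the non-private accuracy at sample size $nz$. This is adequate for one study with a fixed budget. At $z=n^{-1/2}$ and $\theta>1/2$, however, it guarantees $n^{-1/4}$ where we obtain $n^{-1/2}$.

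Other recent methods use influence-based output perturbation (Schröder et al., 2025) or propensity score blocking (Stewardson et al., 2026). Kormos and van der Vaart (2026) study rate double robustness under local privacy. We know of no earlier minimax rate for the ATE in Hölder models under central privacy.

The closest sharp results concern private testing, for discrete distributions (Acharya et al., 2018) and smooth densities (Kim, 2026). Our term in $n^2z$ has an analogue in private uniformity testing. Estimating an ATE raises the further difficulty of removing the bias of a nonlinear functional, under an unknown design, without increasing sensitivity. Our subject is the private problem, and we claim no priority for the non-private limits of our statements.

## 4 Differentially Private ATE Estimators

### 4.1 General Framework

We describe the estimation of $\psi=\mathbb EY(1)$, as the control arm is symmetric. Put $(W_0,W_1,W_2)=(A,1,AY)$ and $h_i(x)=f(x)\,\mathbb E[W_i\mid X=x]$. Then

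$$\psi=\int uvp,\qquad p=h_0=f\pi,\quad u=h_1/p=1/\pi,\quad v=h_2/p=\mu_1.$$

Fix $\eta\in(0,1/2)$, and set $\ell=\lceil\max(\alpha,\beta)\rceil$ and $R=\lceil2/\eta\rceil$. The estimator has four steps.

1. **Localization.** Divide $[0,1]^d$ into $k\asymp n^{1-\eta}$ equal dyadic cubes, and put $L=n/k$. On a cube $c$, let $\phi_c$ be a basis of the polynomials of degree at most $\ell$, orthonormal for the uniform law on $c$, with first entry $1$. Define
$$\xi_c(Z)=k\,1\{X\in c\}\big(W_0\phi_c\phi_c^\top,\ W_1\phi_c,\ W_2\phi_c,\ 1\big),\qquad M_c=\mathbb E\xi_c=(G_c,m_{1c},m_{2c},\bar f_c).$$
All possible $M_c$ lie in a fixed compact set on which $G$ is positive definite. Any function $F$ that is smooth near this set is multiplied by a fixed cutoff equal to $1$ near the set. It thereby becomes smooth and compactly supported.

2. **Fold extrapolation.** Discard fewer than $R!$ records so that $R!$ divides $n$. For each $i\le R$, split the indices into $i$ equal folds, and let $\hat M_{c,i,l}$ be the mean of $\xi_c$ on fold $l$. Estimate $F(M_c)$ by
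$$\hat F_c=\sum_{i=1}^R(-1)^{i-1}\binom Ri\frac1i\sum_{l=1}^iF(\hat M_{c,i,l}).\tag{1}$$
The base statistic is $T_0=k^{-1}\sum_c\hat F_c$ for $F=m_1^\top G^{-1}m_2$.

3. **Fine-scale correction.** If $\theta\le1/2$, choose a resolution $K\ge n$. On a separate sample, correct the bias using cubes of volume about $1/K$ that contain exactly two records, together with local U-statistics of higher order. Appendix B defines the resulting statistic $T_K$.

4. **Private release.** Subtract the control-arm statistic from the treated-arm statistic. Add $\mathcal N(0,\Delta^2/z^2)$, where $\Delta$ bounds the sensitivity of the difference.

**Remark 1 (Connections to existing techniques).** Formula (1) is a generalized jackknife (Quenouille, 1956; Schucany et al., 1971; Jiao and Han, 2020). Its value here is that a fixed combination of Lipschitz statistics is Lipschitz, so bias is removed at a constant cost in sensitivity. The truncation of frequencies in step 3 builds on Kerkyacharian and Picard (1996) and Robins et al. (2008).

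### 4.2 Privacy and Utility Analysis

Call $y\in[0,1]$ *admissible* if

$$g>\max\Big\{\frac{\max(a,b)\,y}{1+y},\ \frac{\theta y}{2+y}\Big\}.\tag{2}$$

Statements about $T_K$ assume that $\theta\le1/2$, that $n\le K\le n^{1+y}$ for a fixed admissible $y$, and that $\eta$ is small enough.

**Theorem 1 (Privacy analysis).** Over all datasets, $T_0$ has sensitivity $O(1/n)$ and $T_K$ has sensitivity $O(K/n^2)$. Applying step 4 to all $Q$ studies is $\zeta$-GDP.

**Theorem 2 (Utility analysis).** Uniformly over $\mathcal P$,
$$\|T_0-\psi\|_{L^2}\lesssim n^{-1/2}+n^{-(1-\eta)\theta},\qquad\|T_K-\psi\|_{L^2}\lesssim K^{-\theta}+\sqrt K/n.$$

The proofs are in Appendices A and B. About $n^2/K$ pairs of records share a fine cube, and $T_K$ obeys the variance and sensitivity bounds of an average over those pairs. Finer cubes reduce confounding bias, but leave fewer individuals among whom each one can hide.

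**Remark 2 (Other estimands).** The proofs use only that the $W_i$ are bounded, $p$ is bounded below, and $u,v,p,f$ have the stated smoothness. For example, let $W_1$ indicate a target sample, let $W_0$ indicate treated members of a source sample, and put $W_2=W_0Y$. The same bounds then apply to effects transported between populations.

### 4.3 Private Confidence Intervals

Let $\theta>1/2$ and choose $\eta$ with $(1-\eta)\theta>1/2$. Let $h(x)$ collect the six functions $f(x)\mathbb E[1\{A=i\}Y^j\mid X=x]$, for $i\in\{0,1\}$ and $j\in\{0,1,2\}$. We have

$$\mathbb E\Gamma^2=\int\Big(\frac{\operatorname{var}(Y\mid x,A=1)}{\pi}+\frac{\operatorname{var}(Y\mid x,A=0)}{1-\pi}+(\mu_1-\mu_0)^2\Big)f=\int H(h(x))\,dx$$

for a smooth, compactly supported $H$. Put $\hat H=k^{-1}\sum_cH(\hat h_c)$, where $\hat h_c$ is the empirical version of $k\int_ch$. Its sensitivity is $O(1/n)$.

Release the difference of the two base statistics, and also $\hat H$, each with independent $\mathcal N(0,\sigma^2)$ noise. Here $\sigma\asymp1/(nz)$ is calibrated so that the $2Q$ releases together are $\zeta$-GDP. Call the outputs $\hat\tau$ and $\tilde H$, and let $\hat V$ be $\tilde H-\hat\tau^2$ clipped to $[0,(1+B)^2]$.

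**Theorem 3 (Efficient inference).** Fix the law in $\mathcal P$ of one study, with $V^\star>0$. For arbitrary sequences $Q_n$ and $\zeta_n$,
$$\frac{\hat\tau-\tau}{(\hat V/n+\sigma^2)^{1/2}}\Rightarrow\mathcal N(0,1).$$
If $Q=o(n\zeta^2)$, then $\hat\tau=n^{-1}\sum_i\Gamma(Z_i)+o_P(n^{-1/2})$.

The corresponding Wald intervals are therefore asymptotically valid at every budget. When $Q=o(n\zeta^2)$, they have the efficient non-private length to first order.

## 5 Minimax Optimality

**Theorem 4 (Lower bound).** For all $\alpha,\beta>0$ and $\gamma\ge0$, we have $\mathcal R\gtrsim\rho(n,z)$, even if $f$ is known to be uniform. If $\gamma=0$, then also $\mathcal R\gtrsim n^{-\theta-\iota}$ for every fixed $\iota>0$.

The proof is in Appendix C. We can now state the main result.

**Theorem 5 (Minimax rate).**

1. Under Assumption 3, $\mathcal R\asymp\rho(n,z)$ for all $n$, $Q$ and $\zeta$.
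2. The same holds without Assumption 3 if $\gamma>0$ and $z\le n^{\theta-1}$.
3. If $\gamma=0$ and $\theta\le1/2$, then for every fixed $\iota>0$,
$$\min\Big\{1,\ n^{-\theta-\iota}+\frac1{nz}\Big\}\lesssim\mathcal R\lesssim\min\Big\{1,\ n^{-\theta+\iota}+\frac1{nz}\Big\}.$$

*Proof.* Theorem 4 gives the lower bounds. For the upper bounds, clip each release to $[-1,1]$. Theorems 1 and 2 for $T_0$, with $\eta$ small, give part 3 and the case $\theta>1/2$.

Now let $\theta\le1/2$, and put
$$K_*=\min\{n^{2/(1+2\theta)},\ (n^2z)^{1/(1+\theta)}\},\qquad K=\max(n,K_*).\tag{3}$$
Assumption 3 says that $y=(1-2\theta)/(1+2\theta)$ is admissible, and $K\le n^{1+y}$ for this $y$. In part 2, $K=n$ and $y=0$ is admissible. In both cases the error before clipping is at most a constant times
$$K^{-\theta}+\frac{\sqrt K}n+\frac K{n^2z}\lesssim K_*^{-\theta}+n^{-1/2}+\frac1{nz}.\qquad\square$$

For $\theta\ge1/2$, $\rho$ reduces to $\min\{1,n^{-1/2}+1/(nz)\}$. For $\theta<1/2$ it has three nontrivial regimes.

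| Budget per study | $\rho(n,z)$ |
|---|---|
| $z\ge n^{-2\theta/(1+2\theta)}$ | $n^{-2\theta/(1+2\theta)}$ |
| $n^{\theta-1}\le z\le n^{-2\theta/(1+2\theta)}$ | $(n^2z)^{-\theta/(1+\theta)}$ |
| $n^{-1}\le z\le n^{\theta-1}$ | $1/(nz)$ |

**Remark 3 (Pure privacy).** For $Q=1$, Theorem 5 also holds under $\varepsilon$-differential privacy, with $z=\varepsilon$. The upper bound uses Laplace noise. The lower bound uses privacy only through part 3 of Lemma 1, which holds with $\zeta=\varepsilon$ (Bun and Steinke, 2016).

## 6 Conclusion

We have determined the cost of privacy for nonparametric ATE estimation. Above the root-$n$ smoothness threshold, an observational study costs as much privacy as a sample mean, up to constants. Below it, the cost is governed by the number of close pairs of individuals.

We do not determine the exponent when $\gamma>0$, Assumption 3 fails and $z>n^{\theta-1}$. Our estimators also use the model parameters, and their constants may be large. Adaptation to unknown smoothness and practical tuning are natural next steps.

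## A Analysis of the Base Estimator

We use the standard fact that an $s$-Hölder function is within $O(t^s)$ of a polynomial of degree at most $s$ on any cube of side $t$.

**Lemma 2 (Fold extrapolation).** Suppose $F$ and its derivatives up to order $2R$ are $O(1)$. Then $|\hat F_c|\lesssim1$. Replacing a record changes $\hat F_c$ by $O(1/L)$, and only if the old or new record lies in $c$. Moreover, $|\mathbb E\hat F_c-F(M_c)|\lesssim L^{-R}\lesssim n^{-2}$.

*Proof.* The deterministic claims follow from $|\xi_c|\lesssim k\,1\{X\in c\}$.

Since $\mathbb P(X\in c)\lesssim1/k$, the moments and cumulants of $\xi_c$ of order $s$ are $O(k^{s-1})$. A cumulant of order $s\ge2$ of the centered vector $\hat M_{c,i,l}-M_c$ is therefore $(i/L)^{s-1}$ times a bounded number independent of $i$. Each moment of order $s$ is then a polynomial in $i/L$ with bounded coefficients, whose monomials have degree at least $s/2$.

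Taylor expansion to order $2R-1$ gives
$$\mathbb EF(\hat M_{c,i,l})=F(M_c)+P(i/L)+O(L^{-R}),$$
where $P$ is a polynomial of degree less than $R$ with $P(0)=0$. The weights in (1) sum to one and annihilate $i,i^2,\dots,i^{R-1}$. $\square$

**Proof of Theorems 1 and 2 for $T_0$.** Lemma 2 gives sensitivity $O(1/(kL))=O(1/n)$. The Efron–Stein inequality then gives variance $O(1/n)$, and Lemma 1 gives privacy.

On $c$, let $u_0=\phi_c^\top G_c^{-1}m_{1c}$ and $v_0=\phi_c^\top G_c^{-1}m_{2c}$. These are the $L^2(p)$ projections of $u$ and $v$ onto polynomials of degree at most $\ell$. The projection is bounded in supremum norm and reproduces those polynomials, so $|u-u_0|\lesssim k^{-a}$ and $|v-v_0|\lesssim k^{-b}$.

Put $\psi_k=k^{-1}\sum_cF(M_c)=\int u_0v_0p$. By orthogonality,
$$\psi-\psi_k=\int(u-u_0)(v-v_0)p=O(k^{-\theta}).\tag{4}$$
Finally, $\mathbb ET_0=\psi_k+O(n^{-2})$ by Lemma 2. $\square$

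**Proof of Theorem 3.** Differentiating $F$ gives
$$\Gamma_k(Z):=k^{-1}\sum_c\nabla F(M_c)\cdot\xi_c(Z)=W_1v_0+W_2u_0-W_0u_0v_0.$$
The difference $T_0-n^{-1}\sum_i\Gamma_k(Z_i)$ has the same form as $T_0$, with $F$ replaced on $c$ by $M\mapsto F(M)-\nabla F(M_c)\cdot M$. This function has gradient $O(|M-M_c|)$.

Replace one record by an independent copy. The difference changes by a bounded number of terms of size $O(n^{-1})(|\hat M'-M_c|+1/L)$. Here $c$ contains the old or new record, and $\hat M'$ is a fold mean with that record's contribution deleted. These deleted means are independent of both records, and $\mathbb E|\hat M'-M_c|^2\lesssim1/L$ for each fixed $c$. By Efron–Stein, the difference has variance $O(1/(nL))$.

The function $\Gamma_k$ converges uniformly to $\mu_1+A(Y-\mu_1)/\pi$, and the bias of $T_0$ is $o(n^{-1/2})$ by (4). Combining the two arms yields
$$\hat\tau=n^{-1}\sum_i\Gamma(Z_i)+o_P(n^{-1/2})+\mathcal N(0,\sigma^2),$$
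with independent noise. This proves the last claim, and the first with $V^\star$ in place of $\hat V$.

Next, $\mathbb E|\hat h_c-k\int_ch|\lesssim L^{-1/2}$, and dyadic averages of $h$ converge to $h$ in $L^1$. Hence $\hat H\to\mathbb E\Gamma^2$ in probability. Along subsequences with $\sigma\to0$, it follows that $\hat V\to V^\star$. Along subsequences with $\sigma$ bounded below, both $\hat V/n$ and $V^\star/n$ are $o(\sigma^2)$. In either case $(\hat V/n+\sigma^2)/(V^\star/n+\sigma^2)\to1$. $\square$

## B Analysis of the Corrected Estimator

### B.1 Parameters and sample splitting

Choose $\bar y>y$ that still satisfies (2), and put $g'=\min(g,1/d)$. There is $\kappa\in(0,g']$ such that
$$g(1+t)\ge\max(at+bt',\ bt+at')+\kappa\quad\text{for }0\le t'\le t,\ \ t+t'\le\bar y.\tag{5}$$
Indeed, by convexity it suffices to check the vertices $(0,0)$, $(\bar y,0)$ and $(\bar y/2,\bar y/2)$, where (2) applies. Take $\eta$ so small that
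$$(1-\eta)(1+\bar y)>1+y,\qquad(1-\eta)(2+\kappa)>2,\qquad(1-\eta)(\theta+g')>\theta.\tag{6}$$

The first sample consists of a third of the records, rounded down to a multiple of $R!$. In this appendix, $n$ now denotes its size. The statistic $T_0$ and all estimates (1) are computed from it.

Independently of the data, draw $N\sim\mathrm{Poisson}(n)$ and take $N$ further records as the second sample. Return $0$ if $N>2n$. This event has exponentially small probability, so in the error analysis we treat the second sample as a Poisson process of intensity $nP$.

### B.2 Expansion of the bias

Let $\bar p$ be the average of $p$ on each cube $c$, which is the first entry of $G_c$. Put
$$U=h_1-u_0h_0,\qquad V=h_2-v_0h_0,\qquad D=1-p/\bar p.$$
By (4), $\psi-\psi_k=\int UV/p$. Since $|D|\lesssim k^{-g'}$, there is a constant $s_0$ with
$$\psi-\psi_k=\sum_{s=0}^{s_0}\int UVD^s/\bar p+O(1/n).$$

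Level $j\ge0$ is the dyadic partition into $k_j=2^{jd}k=k^{1+t_j}$ cubes. Let $\Pi_j$ be the Lebesgue $L^2$ projection onto piecewise polynomials of degree at most $2\ell$ at that level. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. The kernels of these operators are symmetric and $O(k_j)$, have $L^1$ norm $O(1)$ in each argument, and vanish across different cubes $c$.

Round $K$ up to some $k_j$. Write $\Pi_*$ for its projection and $K=k^{1+t_*}$. By (6), $t_*\le\bar y$.

On a cube of level $j$, take polynomials $P,P'$ of degree at most $\ell$ with $|u-P|\lesssim k_j^{-a}$ and $|p-P'|\lesssim k_j^{-g}$. Then
$$U-(P-u_0)P'=(u-P)p+(P-u_0)(p-P')=O(k_j^{-a}+k^{-a}k_j^{-g}).$$
Thus $U-\Pi_jU$ and $\Delta_jU$ are $O(k^{-\nu_U(t_j)})$ in supremum norm, and likewise for $V$, where
$$\nu_U(t)=a+\min\{at,g(1+t)\},\qquad\nu_V(t)=b+\min\{bt,g(1+t)\}.$$
Also $|\Delta_jD|\lesssim k^{-\nu_D(t_j)}$, where $\nu_D(0)=g'$ and $\nu_D(t)=g(1+t)$ for $t>0$.

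These three exponents are nondecreasing. By (5), $\nu_U(t)=a(1+t)$ and $\nu_V(t)=b(1+t)$ on $[0,\bar y]$. Moreover, (5) remains true with $\nu_D(t)$ on its left side.

For $s\ge1$ and $\mathbf j=(j_1,\dots,j_{s+2})$, define
$$I_{\mathbf j}=\int\frac{\Delta_{j_1}U\ \Delta_{j_2}V}{\bar p}\prod_{i=3}^{s+2}\Delta_{j_i}D,\qquad w(\mathbf j)=\sum_it_{j_i}-\max_it_{j_i}.$$
The number $w(\mathbf j)$ will control the variance and sensitivity of the estimate of $I_{\mathbf j}$. The next lemma shows that the expensive terms are small.

**Lemma 3.** $|I_{\mathbf j}|\lesssim k^{-\theta(1+\min\{w(\mathbf j),\bar y\})-\kappa}$.

*Proof.* We bound the sum of the exponents $\nu$ from below. By monotonicity we may decrease their arguments. Decrease the largest to the second largest, and then scale all of them so that $w$ becomes $\min\{w,\bar y\}$.

Two *leading* factors now have a common argument $t$, and $w$ equals $t$ plus the sum of the remaining arguments. Each remaining argument $t'$ satisfies $t'\le t$ and $t+t'\le\bar y$. By (5) at $(t',t')$, each non-leading $D$ factor contributes at least $\theta t'+\kappa$. Write $t_U,t_V$ for the arguments of $U,V$.

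- If $U$ and $V$ lead, they contribute $\theta(1+t)$, and there is at least one non-leading $D$ factor.
- If $U$ and a $D$ factor lead, these two and $V$ contribute at least
$$a(1+t)+(bt+at_V+\kappa)+b(1+t_V)=\theta(1+t+t_V)+\kappa.$$
The case where $V$ and a $D$ factor lead is symmetric.
- If two $D$ factors lead, they and $U,V$ contribute at least
$$(at+bt_U+\kappa)+(bt+at_V+\kappa)+a(1+t_U)+b(1+t_V)=\theta(1+t+t_U+t_V)+2\kappa.$$

In every case the total is at least $\theta(1+w)+\kappa$. $\square$

Choose $J=O(\log n)$ with $k_J^{-\min(a,b,g)}\le1/n$. In the terms with $s\ge1$, replacing every factor by its projection $\Pi_J$ costs $O(1/n)$. This leaves $(\log n)^{O(1)}$ terms $I_{\mathbf j}$. Let $\mathcal J$ index those with $w(\mathbf j)\le t_*-\kappa$. By Lemma 3 and $\theta\le1/2$, each of the others is $O(K^{-\theta}k^{-\kappa/2})$.

For $s=0$, orthogonality gives
$$\int(UV-\Pi_*U\,\Pi_*V)/\bar p=\int(U-\Pi_*U)(V-\Pi_*V)/\bar p=O(K^{-\theta}).$$
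Therefore
$$\psi=\psi_k+\int\Pi_*U\,\Pi_*V/\bar p+\sum_{\mathbf j\in\mathcal J}I_{\mathbf j}+O(K^{-\theta}+1/n).\tag{7}$$

### B.3 Definition of the statistic

For a function $\omega$ of a record, write $h_\omega=f\,\mathbb E[\omega\mid X]$. On $c$, the functions $U$, $V$ and $D-1$ are linear combinations of functions $h_\omega$, where $\omega$ is $W_1$, $W_2$ or an entry of $W_0\phi_c$. The coefficients, and also $1/\bar p$, are smooth functions of $M_c$.

**Higher-order terms.** The part of $I_{\mathbf j}$ on $c$ expands into $O(1)$ products
$$F(M_c)\int_c\prod_{i=1}^m\Delta_{j_i}h_{\omega_i},\qquad2\le m\le s_0+2.$$
The constant in $D$ can only remove factors of level zero, which leaves $w(\mathbf j)$ unchanged. With each product associate
$$S_c=n^{-m}\sum_{Z_1,\dots,Z_m}\int_c\prod_{i=1}^m\omega_i(Z_i)\Delta_{j_i}(x,X_i)\,dx,$$
where the sum is over ordered tuples of distinct second-sample records. By the Mecke formula for Poisson processes, $\mathbb ES_c$ is the integral in that product.

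**Pair terms.** For cubes $e\subset c$ of volume $1/K$, expand
$$\exp(n\bar f_c/K)\int_e\Pi_*U\,\Pi_*V/\bar p$$
into $O(1)$ products $F(M_c)\int_e\Pi_*h_{\omega_1}\Pi_*h_{\omega_2}$. These functions $F$ do not depend on $e$, and their derivatives are $O(1)$ because $n/K\le1$. With each product associate
$$S_c=n^{-2}\sum_{e\subset c}1\{N_e=2\}\sum_{Z_1,Z_2\text{ in }e}\omega_1(Z_1)\omega_2(Z_2)\Pi_*(X_1,X_2).$$
Here $N_e$ counts second-sample records in $e$, and the pairs are ordered and distinct. With $\lambda_e=n\int_ef$, the Mecke formula gives
$$\mathbb ES_c=\sum_{e\subset c}\exp(-\lambda_e)\int_e\Pi_*h_{\omega_1}\Pi_*h_{\omega_2}.$$

Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,2B]$ and to $0$ beyond $3B$. Define
$$T_K=T_0+\sum_c\chi(N_c/L)\sum_{\text{products}}\hat F_cS_c,$$
where the inner sum covers the pair products and those arising from $\mathcal J$. This statistic is computable in polynomial time.

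### B.4 Proof of Theorem 1 for $T_K$

Fix the Poisson count $N$. Replacing a record affects at most two cubes $c$.

For a higher-order term, integrate the finest kernel and bound the others pointwise. Each integral in $S_c$ is then $O(k^{m-1+w(\mathbf j)})$. Since $\chi$ vanishes unless $N_c\lesssim L$,
$$|\chi S_c|\lesssim(L/n)^mk^{m-1+w(\mathbf j)}=k^{w(\mathbf j)-1}\le Kk^{-2-\kappa}.\tag{8}$$
By (6), this is smaller than $K/n^2$ by a power of $n$. All higher-order terms in one cube therefore total $O(K/n^2)$.

For a pair term, each cube $e$ contributes $O(K/n^2)$. So one record changes $S_c$ by $O(K/n^2)$, and $|S_c|\lesssim N_cK/n^2$. One record changes $\chi\hat F_c$ by $O(1/L)$, and only when $N_c\lesssim L$. The product thus changes by $O(K/n^2)$.

Finally, $T_0$ has sensitivity $O(1/n)$, and $1/n\le K/n^2$. $\square$

### B.5 Proof of Theorem 2 for $T_K$

The count $N_c$ is Poisson with mean at most $BL$, and $|S_c|\le n^{O(1)}N_c^{s_0+2}$. Replacing $\chi$ by $1$ therefore changes each term by less than any power of $n$ in $L^2$. We ignore this difference. The Mecke formula and the $L^1$ bounds on the kernels give $\mathbb E|S_c|\lesssim1/k$ for every term.

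**Bias.** The two samples are independent. By Lemma 2, replacing every $\hat F_c$ by $F(M_c)$ changes $\mathbb ET_K$ by $O(1/n)$. The higher-order terms then have mean $\sum_{\mathcal J}I_{\mathbf j}$, and the pair terms have mean
$$\sum_c\sum_{e\subset c}\exp(n\bar f_c/K-\lambda_e)\int_e\Pi_*U\,\Pi_*V/\bar p.$$
The exponent is $O((n/K)k^{-g'})$, and the integrand is $O(k^{-\theta})$. By (6), removing the exponential changes the sum by at most a constant times
$$(n/K)k^{-\theta-g'}\lesssim(n/K)n^{-\theta}\le K^{-\theta}.$$
With (7), the bias is $O(K^{-\theta}+1/n)$.

**Variance.** Condition on the first sample. The coefficients $\hat F_c$ are bounded, and disjoint cubes are independent. A pair term has variance at most a constant times $K(n/K)^2(K/n^2)^2=K/n^2$. For a higher-order term, (8) gives
$$\sum_c\mathbb E(\chi S_c)^2\lesssim Kk^{-2-\kappa}\sum_c\mathbb E|S_c|\lesssim Kk^{-2-\kappa}.$$
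By (6) and Minkowski's inequality, the total conditional variance is $O(K/n^2)$.

The conditional mean is $T_0+\sum\hat F_c\,\mathbb ES_c$. Its sensitivity is $O((1+|\mathcal J|)/n)$, so its variance is $O((1+|\mathcal J|)^2/n)$. If $\mathcal J$ is empty, this is $O(K/n^2)$. Otherwise $K\ge k^{1+\kappa}$, which exceeds $n$ by a power of $n$ by (6), and the same bound follows. $\square$

## C Proof of the Lower Bound

### C.1 An information inequality

The next lemma combines the van Trees inequality (Gill and Levit, 1995) with the comparison of Fisher and mutual information in Barnes and Özgür (2021). Cai et al. (2024) also use van Trees bounds under privacy.

**Lemma 4.** Partition the records into fixed groups $c$ of sizes $m_c$. Suppose that, given $t\in[-\frac12,\frac12]^Q$, the data $Z_{c,q}$ of study $q$ in group $c$ are independent over $(c,q)$. Suppose the law of $Z_{c,q}$ depends only on $t_q$, through a positive density that is affine in $t_q$ and whose score is at most $s_c$ in absolute value. Draw the $t_q$ independently with density proportional to $(1-4t_q^2)^2$. Then every $\zeta$-GDP estimator satisfies
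$$\frac1Q\sum_q\mathbb E(\hat t_q-t_q)^2\gtrsim\Big(1+\min\Big\{\sum_cs_c^2,\ z^2\Big(\sum_cm_cs_c\Big)^2\Big\}\Big)^{-1}.$$

*Proof.* Fix $t$. Let $O$ be the output, and let $\Lambda_c\in\mathbb R^Q$ be the score of the data $Z_c$ of group $c$. The Fisher information of $O$ has trace
$$\mathcal I(t)=\mathbb E\Big|\sum_c\mathbb E[\Lambda_c\mid O]\Big|^2\le Q\sum_cs_c^2.$$

The coordinates of $\Lambda_c$ are independent and centered. Hoeffding's lemma gives $\log\mathbb Ee^{\langle x,\Lambda_c\rangle}\le s_c^2|x|^2/2$ for all $x$. The variational formula for relative entropy, optimized over $x$, then gives
$$|\mathbb E[\Lambda_c\mid O]|^2\le2s_c^2\,\mathrm{KL}(P_{Z_c\mid O}\,\|\,P_{Z_c}).$$
The mean of this divergence is the mutual information between $Z_c$ and $O$. It is at most $m_c^2\zeta^2/2$, by Lemma 1, independence of the groups and convexity of the divergence. Minkowski's inequality yields $\mathcal I(t)\le\zeta^2(\sum_cm_cs_c)^2$.

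The van Trees inequality bounds $\mathbb E(\hat t_q-t_q)^2$ below by $1/(\bar{\mathcal I}_q+\mathcal I_0)$. Here $\bar{\mathcal I}_q$ is the prior mean of the Fisher information for $t_q$, and $\mathcal I_0<\infty$ is the information of its prior. Averaging over $q$ and applying Jensen's inequality completes the proof. $\square$

### C.2 Proof of Theorem 4

Throughout, outcomes are binary and $\mu_0=0$.

**The parametric terms.** Take independent studies with $f=1$, $\pi=1/2$ and $\mu_1=(1+\delta t_q)/2$, where $\delta=\min\{1,n^{-1/2}+1/(nz)\}$. Lemma 4, with singleton groups and $s_c=2\delta$, gives $\mathcal R\gtrsim\delta$.

**A prior on the nuisance functions.** We use local sign perturbations, in the spirit of Robins et al. (2009). Let $r=0$, or let $r$ be any fixed even integer if $\gamma=0$. Divide $[0,1]^d$ into $K\ge n$ equal cubes.

Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_c$ be its rescaled copy on cube $c$. Given signs $\sigma,\sigma',\sigma_1,\dots,\sigma_r$ for that cube, define on it
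$$f=1+\delta_0\varphi_c\sum_{i=1}^r\sigma_i,\qquad\pi=\frac12\Big(1+\frac{\delta_1\sigma\varphi_c}f\Big),\qquad\mu_1=\frac12\Big(1+\frac{\delta_2\sigma'\varphi_c}{f+\delta_1\sigma\varphi_c}\Big).$$
Here $\delta_0=1/(4r+4)$, $\delta_1=c_0K^{-a}$ and $\delta_2=c_0K^{-b}$.

The perturbations of $\pi$ and $\mu_1$ are $\delta_1$ and $\delta_2$ times rescaled bumps with uniformly bounded derivatives. So these laws belong to $\mathcal P$ for a small constant $c_0\le1/8$. Put $\delta=\delta_1\delta_2\asymp K^{-\theta}$.

Given $t$, draw the signs independently for each cube and each study $q$, with probabilities
$$2^{-r-2}(1+t_q\sigma\sigma'\sigma_1\cdots\sigma_r).$$
Every cube has mass exactly $1/K$. To generate a record, choose a cube uniformly, and then draw the $Q$ observations independently from their laws conditional on that cube. The records are i.i.d. given the signs, and the chosen cubes are independent of $t$ and the signs.

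**The effect encodes $t_q$.** Since $\int\varphi_c=0$,
$$\tau_q=\frac12-\frac\delta2\sum_c\int_c\frac{\sigma\sigma'\varphi_c^2}{f+\delta_1\sigma\varphi_c}.$$
Given $t$, its variance is $O(\delta^2/K)$. Its mean is $1/2-\delta\vartheta t_q/2$, where
$$\vartheta=\int\varphi^2\,\mathbb E_0\Big[\frac{\sigma_1\cdots\sigma_r}{1+\delta_1\sigma\varphi+\delta_0\varphi\sum_i\sigma_i}\Big]$$
and $\mathbb E_0$ averages over uniform signs.

The inner expectation is an iterated central difference of $x\mapsto1/x$. It equals $(\delta_0\varphi)^r$ times an average of $(-1)^rr!/x^{r+1}$ over points of $[1/2,3/2]$. As $r$ is even, $\vartheta\asymp1$.

**Only crowded cubes carry information.** Condition on the cube of every record, and let $m_c$ be the cube counts. Relative to the law with $f=1$ and $\pi=\mu_1=1/2$, one observation has density
$$f+(2A-1)\delta_1\sigma\varphi_c+A(2Y-1)\delta_2\sigma'\varphi_c\in[\tfrac12,\tfrac32].$$
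This is affine in the signs.

After averaging over the signs, the likelihood of $m$ observations in one cube is affine in $t_q$ and at least $2^{-m}$. Its derivative is the coefficient of $\sigma\sigma'\sigma_1\cdots\sigma_r$ in a product of $m$ affine functions. This coefficient vanishes if $m<r+2$. Every monomial contributing to it contains $\sigma$ and $\sigma'$, so it is at most $m^2(3/2)^m\delta$ in absolute value. Lemma 4 therefore applies with
$$s_c=\delta\,m_c^2\,3^{m_c}\,1\{m_c\ge r+2\}.$$

Put $N_r=K(n/K)^{r+2}$. Since $\mathbb P(m_c=m)\le(n/K)^m/m!$ and $n\le K$,
$$\mathbb E\sum_cm_c^4\,9^{m_c}1\{m_c\ge r+2\}\lesssim N_r.$$
By Markov's inequality, with probability at least $1/2$ we have both $\sum_cs_c^2\lesssim\delta^2N_r$ and $\sum_cm_cs_c\lesssim\delta N_r$.

On this event, apply Lemma 4 to $\hat t_q=(1-2\hat\tau_q)/(\delta\vartheta)$. The fluctuation of $\tau_q$ given $t$ is $O(\delta/\sqrt K)=o(\delta)$ in $L^2$. The triangle inequality thus gives
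$$\mathcal R\gtrsim K^{-\theta}\qquad\text{whenever}\qquad K^{-2\theta}\min\{N_r,\ z^2N_r^2\}\lesssim1.\tag{9}$$

**Choice of $K$.** Take $r=0$, so that $f=1$ and $N_0=n^2/K$. Let $K_*$ be as in (3). The sum of the two middle terms of $\rho$ is of order $K_*^{-\theta}$.

If $K_*\ge n$, then $K\asymp K_*$ satisfies (9), and $\mathcal R\gtrsim K_*^{-\theta}$. If $K_*<n$, then
$$K_*^{-\theta}=\max\{\sqrt{K_*}/n,\ K_*/(n^2z)\}\le n^{-1/2}+1/(nz),$$
and the parametric bound suffices. Hence $\mathcal R\gtrsim\rho(n,z)$.

If $\gamma=0$, take $K\asymp n^{(r+2)/(r+1)}$, so that $N_r\asymp1$. Then (9) gives $\mathcal R\gtrsim n^{-\theta(r+2)/(r+1)}$. Choosing $r$ large and even proves the last claim. $\square$
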